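# Optimal finite time output consensus for linear systems: A direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of a theorem of Thunberg and Hu. The theorem concerns identical, output controllable, linear time-invariant agents whose outputs must agree at a prescribed finite time, with no restriction on communication. It gives the control of least weighted energy in open loop form, as a state feedback and, when the kernel of the output matrix is invariant under the system matrix, as an output feedback. One identity, an instance of the variation of constants formula, yields both consensus and the state feedback. Optimality and uniqueness follow by expanding a square. The argument also gives the open loop and state feedback solutions for non-identical output controllable agents with a common output dimension.

## 1 Introduction

We consider identical linear agents whose outputs must meet at a given finite time, while a weighted sum of their control energies is minimized. For output controllable agents this problem was solved in Thunberg & Hu (2015, Theorem 6); see also Thunberg & Hu (2010). Although no communication graph is prescribed, the optimal feedback involves only differences between agents, and it couples every pair of them.

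The proof in Thunberg & Hu (2015) compares each agent with the first one and applies the projection theorem (Luenberger 1997) to the resulting constraints. A block Gram matrix is then computed, and a lemma on three auxiliary matrices restores the symmetry between the agents. Bellman's principle gives the state feedback, and a second lemma gives the output feedback. For the proofs of both lemmas the reader is referred to Thunberg (2014). The shortest earlier route known to us is in Theorem 9 of the same paper, on non-homogeneous agents. There one quotes the solution of the single agent minimum energy problem for an arbitrary target, evaluates its cost, and minimizes a second time over the target. This gives the open loop law only, so both feedback laws remain to be derived.

Other work treats related problems. Zhang & Hu (2016) use semidefinite programming to reprove the optimality of the complete graph, for an infinite horizon and within a family of Riccati based controllers. Zeng & Allgöwer (2016) show that relative feedback is optimal for an infinite horizon cost that also penalizes disagreement. Geng (2017) applies Pontryagin's principle to finite time formations of rigid bodies.

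We prove the whole finite time theorem by direct verification. Each agent is assigned a constant vector $\lambda_i$, and these vectors have weighted sum zero. The variation of constants formula then gives a single identity, (11) below. At the initial time it says that consensus is reached, and at later times it gives the feedback law. The zero sum gives optimality. Thus the proof needs no projection theorem, block Gram matrix, single agent optimality theorem, minimization over the target or Bellman's principle, and it cites neither lemma.

The tools are classical. Verifying a minimum energy control by expanding a square is standard (Kalman, Ho & Narendra 1963, Brockett 1970). The predicted terminal output is familiar from guidance theory (Ho, Bryson & Baron 1965). Deviations from the mean are used in the asymptotic part of Thunberg & Hu (2015) and in mean field teams (Arabneydi & Mahajan 2016). Factoring the dynamics through the output matrix is a standard device, used for instance by Zeng & Allgöwer (2016). Our contribution is the short, complete proof that results from combining these ideas.

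## 2 Preliminaries

Agent $i\in\{1,\dots,N\}$ obeys

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$, on a finite interval $[t_0,T]$ with $T>t_0$. The stacked vectors are $x$, $u$ and $y$, and the initial state $x_0=x(t_0)$ is arbitrary. Controls are square integrable, and controls that agree almost everywhere are identified.

Given weights $a=[a_1,\dots,a_N]^\top$ with all $a_i>0$, put

$$\alpha=\Big(\sum_{j=1}^N a_j\Big)^{-1},\qquad x_c=\alpha\sum_{j=1}^N a_jx_j,\qquad L(a)=I_N-\alpha 1_Na^\top,$$

where $1_N$ is the vector of ones. By the definition of the Kronecker product, the $i$th block of $(L(a)\otimes M)x$ is

$$M(x_i-x_c)=M\sum_{j=1}^N\alpha a_j(x_i-x_j). \tag{1}$$

We abbreviate $F(t)=Ce^{A(T-t)}$ and $K(t)=F(t)B$. For any control and any $t\in[t_0,T]$, the variation of constants formula reads

$$y_i(T)=F(t)x_i(t)+\int_t^TK(s)u_i(s)\,ds. \tag{2}$$

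The control laws involve the two $p\times p$ matrices

$$W(t,T)=\int_t^TK(s)K(s)^\top ds,\qquad G(t,T)=\int_0^{T-t}Ce^{-Ar}BB^\top e^{-A^\top r}C^\top dr. \tag{3}$$

The triple $(A,B,C)$ is *output controllable* if $[CB,\,CAB,\,\dots,\,CA^{n-1}B]$ has rank $p$. In that case $W(t,T)$ is positive definite for every $t<T$. Indeed, if $\eta^\top W(t,T)\eta=0$, then $\eta^\top K$ vanishes on $[t,T]$. Differentiating repeatedly at $T$ gives $\eta^\top CA^kB=0$ for all $k\ge0$, so $\eta=0$.

## 3 Finite time consensus

**Problem 1.** Among all controls for which $y_1(T)=\dots=y_N(T)$, minimize

$$J(u)=\int_{t_0}^T\sum_{i=1}^Na_iu_i^\top u_i\,dt. \tag{4}$$

We say that a feedback law *generates* a control $u$ if the closed loop system has a unique solution on $[t_0,T)$ starting from $x_0$, and the input along this solution is $u$.

**Theorem 2 (Thunberg & Hu 2015).** *Let $(A,B,C)$ be output controllable. Then Problem 1 has exactly one solution, namely*

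$$u(t)=-\Big(L(a)\otimes B^\top e^{A^\top(T-t)}C^\top W(t_0,T)^{-1}Ce^{A(T-t_0)}\Big)x_0. \tag{5}$$

*It is generated by the state feedback*

$$u(x,t)=-\Big(L(a)\otimes B^\top e^{A^\top(T-t)}C^\top W(t,T)^{-1}Ce^{A(T-t)}\Big)x. \tag{6}$$

*If in addition $\ker(C)$ is $A$-invariant, then $G(t,T)$ is invertible for $t<T$, and (6) coincides with the output feedback*

$$u(y,t)=-\Big(L(a)\otimes B^\top C^\top G(t,T)^{-1}\Big)y, \tag{7}$$

*whose blocks are*

$$u_i=B^\top C^\top G(t,T)^{-1}\sum_{j=1}^N\alpha a_j(y_j-y_i). \tag{8}$$

The control (5) is continuous on $[t_0,T]$. Hence the inputs generated by the feedback laws are bounded and tend to $u(T)$ as $t\uparrow T$, even though $W(T,T)=0$. In Thunberg & Hu (2015) the sum in (8) is printed as $\sum_j(\alpha a_jy_j-y_i)$. A parenthesis is misplaced there, as (1) shows.

*Proof of Theorem 2:* By (1), the control (5) has the blocks

$$u_i^*(t)=-K(t)^\top\lambda_i,\qquad\text{where}\quad\lambda_i=W(t_0,T)^{-1}F(t_0)\big(x_i(t_0)-x_c(t_0)\big). \tag{9}$$

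The definition of $x_c$ gives

$$\sum_{i=1}^Na_i\lambda_i=0. \tag{10}$$

Let $x^*$ and $y^*$ be the state and output under $u^*$. Inserting (9) in (2), we obtain

$$y_i^*(T)=F(t)x_i^*(t)-W(t,T)\lambda_i\qquad\text{for all }t\in[t_0,T]. \tag{11}$$

**Step 1: Consensus.** At $t=t_0$, identity (11) reads $y_i^*(T)=F(t_0)x_c(t_0)$, which does not depend on $i$.

**Step 2: Optimality.** Suppose that $u^*+v$ also achieves consensus. By (2), adding $v$ shifts the terminal output of agent $i$ by $\int_{t_0}^TKv_i\,dt$. This shift must therefore be the same vector $d$ for every $i$. Expanding the square in (4) and using (10),

$$J(u^*+v)=J(u^*)-2\Big(\sum_{i=1}^Na_i\lambda_i\Big)^{\!\top}d+J(v)=J(u^*)+J(v).$$

Since $J(v)>0$ unless $v=0$, the control $u^*$ is the unique minimizer.

**Step 3: State feedback.** Subtract from (11) its weighted mean over $i$. By Step 1 and (10), what remains is

$$W(t,T)\lambda_i=F(t)\big(x_i^*(t)-x_c^*(t)\big).$$

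For $t<T$ we solve for $\lambda_i$ and get

$$u_i^*(t)=-K(t)^\top W(t,T)^{-1}F(t)\big(x_i^*(t)-x_c^*(t)\big),$$

which is the $i$th block of (6) evaluated at $x^*(t)$. So $x^*$ solves the closed loop equation. That equation is linear with continuous coefficients on $[t_0,T)$, so it has no other solution starting from $x_0$.

**Step 4: Output feedback.** Fix $t<T$. If $\ker(C)$ is invariant under $A$, it is invariant under the power series $e^{A(T-t)}$, so $F(t)$ vanishes on $\ker(C)$. The rows of $F(t)$ are then linear combinations of the rows of $C$, that is, $F(t)=EC$ for some $p\times p$ matrix $E$. Hence $K(t+r)=F(t)e^{-Ar}B=ECe^{-Ar}B$, and (3) gives

$$W(t,T)=E\,G(t,T)E^\top.$$

The left side is invertible, so the square factors $E$ and $G(t,T)$ are invertible too, and

$$K(t)^\top W(t,T)^{-1}F(t)=B^\top C^\top E^\top\big(E\,G(t,T)E^\top\big)^{-1}EC=B^\top C^\top G(t,T)^{-1}C.$$

Since $y_i=Cx_i$, this turns (6) into (7), and (8) follows from (1). $\blacksquare$

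The consequences for the topology and the consensus point can now be read off.

**Corollary 3.** *Let $(A,B,C)$ be output controllable. The optimal feedback has the form $u_i=M(t)\sum_j\alpha a_j(x_j-x_i)$, where $M$ is not identically zero on $[t_0,T)$. It thus uses only differences of states, and its communication graph is complete. The consensus point is $Ce^{A(T-t_0)}x_c(t_0)$. If $Ax_c(t_0)=0$, this is the weighted mean of the initial outputs.*

*Proof:* The form follows from (1) and (6), with $M(t)=K(t)^\top W(t,T)^{-1}F(t)$. The product $M(t)B=K(t)^\top W(t,T)^{-1}K(t)$ is nonzero whenever $K(t)\ne0$. Such a $t\in[t_0,T)$ exists because $W(t_0,T)\neq0$. The consensus point was found in Step 1, and it equals $Cx_c(t_0)$ when $Ax_c(t_0)=0$. $\blacksquare$

## 4 Extension to non-homogeneous agents

The same verification replaces the two minimizations in Thunberg & Hu (2015, Theorem 9), and it also supplies a feedback law. Let agent $i$ have its own triple $(A_i,B_i,C_i)$, and define $F_i$, $K_i$ and $W_i$ from it as in Section 2.

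**Proposition 4.** *Suppose that all the triples $(A_i,B_i,C_i)$ are output controllable and have the same output dimension. For $t<T$ put*

$$c(x,t)=\Big(\sum_{j=1}^Na_jW_j(t,T)^{-1}\Big)^{-1}\sum_{j=1}^Na_jW_j(t,T)^{-1}F_j(t)x_j,$$

*and let $c_0=c(x_0,t_0)$. Then the unique solution of Problem 1 is*

$$u_i^*(t)=-K_i(t)^\top\lambda_i,\qquad\lambda_i=W_i(t_0,T)^{-1}\big(F_i(t_0)x_i(t_0)-c_0\big).$$

*Its consensus point is $c_0$, and it is generated by the feedback*

$$u_i(x,t)=-K_i(t)^\top W_i(t,T)^{-1}\big(F_i(t)x_i-c(x,t)\big). \tag{12}$$

*Proof:* Each $W_j(t,T)$ is positive definite for $t<T$, so $c$ is well defined. The choice of $c_0$ gives (10), and (11) becomes

$$y_i^*(T)=F_i(t)x_i^*(t)-W_i(t,T)\lambda_i.$$

At $t=t_0$ this says that $y_i^*(T)=c_0$ for all $i$. Step 2, with $K_i$ in place of $K$, shows that $u^*$ is the unique minimizer. For $t<T$ the same identity now gives

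$$\lambda_i=W_i(t,T)^{-1}\big(F_i(t)x_i^*(t)-c_0\big).$$

Inserting this in (10) yields $c(x^*(t),t)=c_0$, so (12) agrees with $u^*$ along $x^*$. The feedback (12) is linear in $x$ and continuous in $t\in[t_0,T)$, so $x^*$ is the only closed loop solution starting from $x_0$. $\blacksquare$
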